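\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\detV}{V^{\mathrm{det}}}
\newcommand{\stochV}{V^{\mathrm{stoch}}}
\newcommand{\reg}{\text{Regret}}
\newcommand{\preg}{\text{Pseudo-Regret}}
\newcommand{\rev}{\text{Rev}}
\newcommand{\loss}{\text{Loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\paragraph{\underline{#1}}}

\title{Sharp Regret for Dynamic Pricing and Learning\\ under the Bass Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who prices a new product over a horizon $T$ in a market of $m$ customers. Adoptions follow a stochastic Bass model with unknown innovation and imitation parameters $(\alpha,\beta)$. Agrawal, Yin and Zeevi proved a regret bound of order $m^{2/3}\log m\log(T/\delta)$ with probability $1-\delta$, with a coefficient that diverges as $\alpha$ or $\beta$ tends to zero.

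We give an algorithm that needs no information on $(\alpha,\beta)$ and has regret at most $Cm^{2/3}\log^{1/3}(8/\delta)$ plus an additive logarithmic term, where $C$ is an absolute constant. The leading term is optimal in both $m$ and $\delta$. We then determine the minimax expected regret to first order: on a compact convex parameter set it is $(\kappa+o(1))m^{2/3}$, with $\kappa$ given by a Gaussian variational formula. Finally, if the market size is also unknown, the optimal order becomes $m^{4/5}$. The lower bounds need neither a price cap nor a limit on price changes.
\end{abstract}

\section{Introduction}

\head{Background and motivation}
In most models of pricing with demand learning, today's sales leave tomorrow's demand unchanged. New products behave differently, because early buyers attract later ones. The standard description of this effect is due to Bass \cite{Bass}, and Robinson and Lakhani \cite{RL} added prices to it. The best launch price depends on the strength of word of mouth, which cannot be observed until many customers have bought.

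Agrawal, Yin and Zeevi \cite{AYZ} quantified the cost of this difficulty. Given the market size $m$ and a bound $\phi\ge\alpha+\beta$, their algorithm has regret
\begin{equation}\label{eq:old}
O\Big(m^{2/3}\log(m)\log(T/\delta)\Big(\frac1\alpha+\frac1\beta+\frac{\beta}{\alpha^2}\Big)\phi\Big)
\end{equation}
with probability $1-\delta$. They also proved an $\Omega(m^{2/3})$ lower bound, at one particular horizon, for algorithms that respect a price cap and change the price only at sales. To our knowledge these are the best established bounds for the model. They leave open whether the logarithms and the parameter dependence in \eqref{eq:old} are necessary.

\head{The model and main problem studied}
We use the model of \cite{AYZ}. When a fraction $x$ of the market has adopted and the price is $p$, the next sale occurs at rate $me^{-p}(\alpha+\beta x)(1-x)$. The seller observes the sale times and may revise the price at any moment. Regret compares the seller's revenue with the best expected revenue available when $(\alpha,\beta)$ is known.

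\head{Main contributions}
Our first result replaces \eqref{eq:old} by
\[
C\Big(m^{2/3}\log^{1/3}\tfrac8\delta+\log\tfrac8\delta\cdot\log\big(3m+(\alpha+\beta)T+\tfrac1{\alpha T}\big)\Big),
\]
with an absolute constant $C$ (Theorem~\ref{thm:upper}). The leading term is free of $\log m$, $\alpha$, $\beta$ and $T$, and the algorithm does not need $\phi$. The power $1/3$ of the logarithm cannot be lowered (Theorem~\ref{thm:conf}).

Second, for every horizon, the minimax expected regret divided by $m^{2/3}$ converges, and we identify the limit (Theorem~\ref{thm:exact}). In the worst case over $\beta$, the constant has order $\min\{(\alpha T)^{1/3},(\alpha T)^{-2}\}$ (Proposition~\ref{prop:order}).

Third, the exponent $2/3$ depends on knowing the market size. Without that knowledge the optimal expected regret is $\Theta(m^{4/5})$ (Theorem~\ref{thm:unknown}).

The proofs rest on an identity that expresses regret through pricing errors. It also reduces the bound on the gap between the deterministic and stochastic optimal revenues from $\tilde O(\sqrt m)$ in \cite{AYZ} to $\log(1+\beta/\alpha)$.

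\head{Other Related Work}
From \cite{AYZ} we take the deterministic benchmark, the role of its concavity, and the idea of erring toward low prices. The loss $e^z-1-z$ appears in their lower bound as the cost of a pricing error in the deterministic model. We use it along the stochastic path, for upper bounds as well. Deterministic benchmarks go back to Gallego and van Ryzin \cite{GvR}. Re-solving them is analyzed in \cite{Jasin,WW}, and accounting for regret by Bellman residuals is developed in \cite{VBG}.

Zhang, Ahn and Uichanco \cite{ZAU} study a closely related model and report logarithmic regret for likelihood-based policies. The preprint version of that claim was disputed in \cite{AYZ}. We do not examine its proofs or assumptions. Our lower bounds exclude a uniform logarithmic guarantee in the present model, where the seller starts without sales data.

Baek et al.\ \cite{Baek} show that unbiased estimation of the market size needs order $m^{2/3}$ observations when $\beta$ and $\alpha m$ are known. Baideriakov, Novikov and Stepanov \cite{BNS} bound the divergence between early histories of finite demand waves. These results concern estimation rather than pricing regret. Our exact constant uses Le Cam's method of limit experiments (see \cite{vdV}) and the Bayes rule for the loss $e^z-1-z$ \cite{Zellner}.

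\section{Problem formulation and preliminaries}

\head{The stochastic model and problem primitives}
Fix an integer $m\ge1$ and $\alpha>0$, $\beta\ge0$, $T>0$. Put
\[
q(u)=\alpha+\beta u/m,\qquad r(u)=(m-u)q(u).
\]
The number of sales $d_t$ is a counting process with intensity $\lambda_t=e^{-p_t}r(d_{t-})$. Let $\tau_n$ be the time of sale $n$, with $\tau_0=0$ and $\tau_n=\infty$ if the sale does not occur by time $T$. \emph{Stage $n$} is the wait for sale $n+1$.

In stage $n$ an algorithm posts a real price $p_t$, a measurable function of $t$, $\tau_1,\dots,\tau_n$ and a random seed $U$. For the intensity to be well defined, we require $t\mapsto\int_{\tau_n}^te^{-p_s}ds$ to be continuous as a map into $[0,\infty]$. We construct the process from independent unit exponentials $E_0,\dots,E_{m-1}$: sale $n+1$ occurs when
\begin{equation}\label{eq:clock}
\int_{\tau_n}^{t}e^{-p_s}\,ds\quad\text{reaches}\quad Y_n:=E_n/r(n).
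\end{equation}
So each sale reveals one $Y_n$, whose law does not depend on the prices. Let $\cF_n=\sigma(U,E_0,\dots,E_{n-1})$. We will use the compensation formula \cite{Bremaud}: for predictable $f\ge0$,
\begin{equation}\label{eq:comp}
\E\sum_{n\le d_T}f_{\tau_n}=\E\int_0^Tf_t\lambda_t\,dt.
\end{equation}
The revenue is $\rev=\sum_{n\le d_T}p_{\tau_n}$. Let $\stochV$ be the supremum of $\E[\rev]$ when the parameters are known, and let $\reg=\stochV-\rev$.

\head{Optimal revenue and pricing policy under the deterministic Bass model}
For $h>0$ and $w\ge0$, let $y=y(h,w)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:y}
\frac1{1-y}-\frac hy=w,\qquad\text{and put}\qquad P(h,w)=1+\log\frac hy .
\end{equation}
At adoption level $x<1$ with remaining time $t>0$, take
\begin{equation}\label{eq:hw}
h=(\alpha+\beta x)t/e,\qquad w=\beta(1-x)t/e,\qquad X=x+(1-x)y(h,w).
\end{equation}
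With $g(x)=(\alpha+\beta x)(1-x)$, equation \eqref{eq:y} says that $X-x=tg(X)/e$. The known deterministic solution (\cite{DJ}; see \cite[Section 2 and Appendix B]{AYZ}) ends at adoption level $X$. Its current price and total revenue are
\[
\pi(x,t)=1+\log\frac{g(x)}{g(X)}=P(h,w),\qquad
\detV(x,t)=m\int_x^X\Big(1+\log\frac{g(u)}{g(X)}\Big)du .
\]
Its sales rate is $\mu(x,t)=mg(x)e^{-\pi(x,t)}=m(1-x)y/t$. For $\theta=(\alpha,\beta)$, the final adoption level and the \emph{launch price} are
\[
X^*_\theta=y(\alpha T/e,\beta T/e),\qquad p^*_\theta=\pi(0,T)=\log(\alpha T/X^*_\theta).
\]
The launch price can be negative, which is why we allow real prices. The analysis in \cite{AYZ} uses zero as a lower bound on the optimal prices. In that case our upper bound also holds with nonnegative prices only.

\begin{lemma}[Sensitivity of the optimal price]\label{lem:sens}
\leavevmode
\begin{enumerate}
\item[(a)] If $h\le h'$, then $0\le P(h',w)-P(h,w)\le\log(h'/h)$.
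\item[(b)] If $w\le w'$, then $0\le P(h,w)-P(h,w')\le\log(1+(w'-w)/h)$.
\item[(c)] If $x\le x'$, then $0\le\pi(x',t)-\pi(x,t)\le\log\frac{\alpha+\beta x'}{\alpha+\beta x}$.
\item[(d)] $1-\log(1+\beta/\alpha)\le\pi(x,t)\le\log(e+(\alpha+\beta)t)$.
\end{enumerate}
\end{lemma}
The first inequality in (c) is the concavity of $\detV$ proved in \cite{AYZ}. The second limits how concave it can be.

\head{Pseudo-Regret}
As in \cite{AYZ}, let $\preg=\detV(0,T)-\rev$. Write $\pi_t$ and $\mu_t$ for $\pi$ and $\mu$ at the state $(d_{t-}/m,T-t)$, with $\mu_t=0$ once the market is exhausted. Define
\[
\Delta_t=p_t-\pi_t,\qquad \ell(z)=e^z-1-z,\qquad \loss=\sum_{n\le d_T}\ell(\Delta_{\tau_n}).
\]
Note that $\mu_t=e^{\Delta_t}\lambda_t$.

\begin{lemma}[Regret identity]\label{lem:id}
For every algorithm, almost surely,
\begin{equation}\label{eq:id}
\preg=\int_0^T\mu_t\,dt-\sum_{n\le d_T}(1+\Delta_{\tau_n})+\Gamma,\qquad 0\le\Gamma\le\log(1+\beta/\alpha).
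\end{equation}
Consequently $\E[\preg]=\E[\loss]+\E\Gamma$, and
\[
0\le\detV(0,T)-\stochV\le\log(1+\beta/\alpha).
\]
\end{lemma}
Thus regret is at most pseudo-regret, and $\E[\reg]$ is within $\log(1+\beta/\alpha)$ of $\E[\loss]$. Both lemmas are proved in Appendix~\ref{app:prelim}.

\head{Notation conventions}
We write $z_\pm=\max\{\pm z,0\}$ and $\|Z\|_k=(\E|Z|^k)^{1/k}$. The constants $c,C>0$ may change from line to line. They are absolute, except in statements about a parameter set $\Theta$ and their proofs, where they may depend on $\Theta$ and $T$. We often use $e^z\le2+2\ell(z)$, which is equivalent to $e^z\ge2z$.

\section{Algorithm Description}

\head{Algorithm outline}
The algorithm is given $m$, $T$ and $\delta\in(0,1)$, and sets
\[
L=\lceil\log(8/\delta)\rceil,\qquad n_0=128L,\qquad b_n=Lm^2/n^3 .
\]
It obtains the first $n_0$ sales quickly by lowering the price until someone buys. After this warm-up, it posts the deterministic optimal price for the current state, using estimated parameters. The estimate of $\beta$ receives a bonus proportional to $b_n$, which lowers the price. By \eqref{eq:clock}, no exploratory prices are needed.

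\begin{algorithm}[ht]
\caption{Optimistic Re-solving under the Bass Model}\label{alg}
\For{stages $n=0,1,\dots,m-1$, until time $T$}{
\eIf{$n<n_0$}{Post $p_t=2\log\big(1-2m(t-\tau_n)/T\big)$ until the next sale\;}
{Compute $\hat\beta_n$ and $\hat q_n$ from \eqref{eq:est}\;
Post $p_t=P\Big(\hat q_n\frac{T-t}{e},\ (\hat\beta_n+b_n\hat q_n)\big(1-\frac nm\big)\frac{T-t}{e}\Big)$ until the next sale\;}
Record $Y_n$\;}
\end{algorithm}

\head{Estimation and price computation details}
The variables $W_j=(m-j)Y_j$ are independent exponentials with rates $q(j)$. Since $q$ is linear, $\min\{W_j,W_{j'}\}$ is exponential with rate exactly $2q((j+j')/2)$. We therefore pair observations symmetrically within two blocks. With $k=\lfloor n/4\rfloor$, put
\[
\hat Q_i=\Big(\frac2k\sum_{j=0}^{k-1}\min\{W_{2k(i-1)+j},\,W_{2ki-1-j}\}\Big)^{-1},\qquad i=1,2.
\]
These estimate $Q_1=q(k-\frac12)$ and $Q_2=q(3k-\frac12)$. Our estimates of $\beta$ and $q(n)$ are
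\begin{equation}\label{eq:est}
\hat\beta_n=\frac{m}{2k}(\hat Q_2-\hat Q_1)_+,\qquad \hat q_n=\hat Q_2+\hat\beta_n\frac{n-3k+1/2}{m}.
\end{equation}
Through \eqref{eq:clock}, they are defined whether or not stage $n$ is reached.

\begin{lemma}\label{lem:est}
For $n_0\le n<m$ there is an $\cF_n$-measurable $Z_n\ge0$ with $\|Z_n\|_{4L}\le C$ such that
\[
\Big|\log\frac{\hat q_n}{q(n)}\Big|\le\log\big(1+Z_n\min\{1,\sqrt{b_n}\}\big),\qquad
|\hat\beta_n-\beta|\le\hat q_n\sqrt{b_n}\,Z_n .
\]
\end{lemma}

\section{Regret Upper Bound}

Put $M=m^{2/3}L^{1/3}$ and $\Lambda=\log\big(3m+(\alpha+\beta)T+\frac1{\alpha T}\big)$.

\begin{theorem}[Regret upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for all $m\ge1$, $\alpha>0$, $\beta\ge0$, $T>0$ and $\delta\in(0,1)$, Algorithm~\ref{alg} satisfies
\[
\reg\le\preg\le C\big(m^{2/3}L^{1/3}+L\Lambda\big)
\]
with probability at least $1-\delta$, and also in expectation. If $p^*_\theta\ge0$, the high probability bound remains true when the algorithm posts $0$ during the warm-up and $(p_t)_+$ afterwards.
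\end{theorem}
In particular, $\delta=1/2$ gives expected regret at most $C(m^{2/3}+\Lambda)$.

\head{Proof Intuition}
By Lemma~\ref{lem:id}, a small pricing error costs only its square. After $n\ge M$ sales the squared error has order $b_n=(M/n)^3$, and these terms sum to $O(M)$.

For $n<M$ the estimate of $\beta$ may be useless, and we rely on the asymmetry of $\ell$. Overpricing has exponential cost, so we guard against it with a bonus $b_n$, the \emph{square} of the typical error. Underpricing has linear cost, and Lemma~\ref{lem:sens}(b) shows that the bonus lowers the price only by about $\log(1+b_n)$. These terms also sum to $O(M)$. Neither estimate involves $\alpha$, $\beta$ or the remaining time.

\head{Proof Outline}
Split the right side of \eqref{eq:id} by stages, so that $\preg=\sum_{n<m}A_n+\Gamma$ with
\[
A_n=\int_{\tau_n\wedge T}^{\tau_{n+1}\wedge T}\mu_t\,dt-(1+\Delta_{\tau_{n+1}})\1\{\tau_{n+1}\le T\}.
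\]
The proof has four steps, whose details are in Appendix~\ref{app:upper}.

\paragraph{Step 1 (Bounding the pricing errors).} Lemmas~\ref{lem:sens} and~\ref{lem:est} give a bound that is fixed before each stage starts.
\begin{lemma}\label{lem:stage}
Throughout stage $n\ge n_0$, whatever the remaining time,
\[
\ell(\Delta_t)\le\ell_n:=7\log(1+b_n)(1+Z_n)^4 .
\]
\end{lemma}

\paragraph{Step 2 (Summing the errors).} We use moments, because a union bound over stages would lose a factor depending on $m$.
\begin{lemma}\label{lem:sum}
Over $n_0\le n<m$, we have $\|\sum_n\ell_n\|_L\le CM$ and $\|\max_n\ell_n\|_L\le CM/L$.
\end{lemma}

\paragraph{Step 3 (From errors to realized revenue).}
An exponential supermartingale controls the remaining randomness.
\begin{lemma}\label{lem:conc}
The sum $\sum_{n_0\le n<m}A_n$ is at most $CM$ in expectation, and at most $CM$ with probability at least $1-3e^{-L}$.
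\end{lemma}

\paragraph{Step 4 (Putting it all together).} The warm-up and $\Gamma$ contribute $O(L\Lambda)$, which proves the bound for Algorithm~\ref{alg}. For nonnegative prices, Appendix~\ref{app:nonneg} shows that $\pi_t\ge-CM/m$ throughout the horizon with high probability. Truncation at zero then costs only $O(M^2/m)$ more.

\section{Regret Lower Bound and the Minimax Constant}

Fix $T>0$ and a compact convex set $\Theta\subset(0,\infty)\times[0,\infty)$ with nonempty interior. Algorithms may now know $\Theta$.

Given $\alpha$ and a compactly supported probability measure $\nu$ on $[0,\infty)$, draw $\beta\sim\nu$ and an independent $\xi\sim N(0,1)$. For $s>0$ put
\begin{equation}\label{eq:J}
\hat\rho_s=\frac\beta\alpha+\sqrt{\frac{12}{s^3}}\;\xi,\qquad
J_s(\alpha,\nu)=\E\log\frac{\E[X^*_{\alpha,\beta}\mid\hat\rho_s]}{X^*_{\alpha,\beta}} .
\end{equation}
Define
\[
\kappa(\Theta,T)=\sup\Big\{\int_0^\infty J_s(\alpha,\nu)\,ds:\ \{\alpha\}\times\operatorname{supp}\nu\subset\Theta\Big\}.
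\]

\begin{theorem}[Exact minimax regret]\label{thm:exact}
We have $0<\kappa(\Theta,T)<\infty$, and
\[
\lim_{m\to\infty}\ m^{-2/3}\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\E_\theta[\reg]=\kappa(\Theta,T).
\]
\end{theorem}

\begin{theorem}[Optimal dependence on $\delta$]\label{thm:conf}
There is $c>0$ such that, whenever $5\le\log(1/\delta)\le cm$, every algorithm has some $\theta\in\Theta$ with
\[
\Pr\nolimits_\theta\big(\reg\ge c\,m^{2/3}\log^{1/3}(1/\delta)\big)>\delta .
\]
\end{theorem}

\head{Lower bound implications}
Both theorems hold at every horizon and dispense with the two restrictions on algorithms in \cite{AYZ}. The formula for $\kappa$ also shows which horizons are hard. The supremum of $\int_0^\infty J_s(\alpha,\nu)ds$ over all compactly supported $\nu$ depends only on $a=\alpha T/e$. Call it $\bar\kappa(a)$.

\begin{proposition}\label{prop:order}
For all $a>0$, $\ c\min\{a^{1/3},a^{-2}\}\le\bar\kappa(a)\le C\min\{a^{1/3},a^{-2}\}$, with absolute constants.
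\end{proposition}
So the coefficient of $m^{2/3}$ is largest when $T$ has order $1/\alpha$, and it decays like $T^{-2}$ for long horizons.

\head{Proof Intuition}
Almost all of the loss occurs during the first $O(m^{2/3})$ sales. A good algorithm makes these sales in vanishing time, so it is repeatedly trying to guess the launch price. In this range $\log q(j)\approx\log\alpha+(\beta/\alpha)j/m$. This is a regression with unknown intercept, and after $sm^{2/3}$ sales its slope can be estimated with variance $12/s^3$. Minimizing the conditional expected loss over the price gives
\begin{equation}\label{eq:bayes}
J_s(\alpha,\nu)=\min_f\E\,\ell\big(f(\hat\rho_s)-p^*_{\alpha,\beta}\big),\quad\text{attained at } f(\hat\rho_s)=\log\frac{\alpha T}{\E[X^*_{\alpha,\beta}\mid\hat\rho_s]} .
\end{equation}
Thus $J_s$ is the least possible loss per sale in the limiting problem.

\head{Proof Outline}
The details of the following steps are in Appendix~\ref{app:lower}.

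\paragraph{Step 1.} An algorithm with small regret cannot delay its early sales.
\begin{lemma}\label{lem:time}
For $\theta\in\Theta$ and $n\le m/2$, every algorithm has $\mu_t\ge cm$ in stages $0,\dots,n-1$, and $\E[\tau_n\wedge T]\le C(n+\E[\loss])/m$.
\end{lemma}

\paragraph{Step 2.} We put a prior on $\beta/\alpha$ and spread $\log\alpha$ over an interval of length of order $m^{-1/3}$. The likelihood ratios converge to those of $\hat\rho_s$, which gives the lower bound $\kappa$.

\paragraph{Step 3.} A minimax theorem supplies a nearly optimal rule for the Gaussian problem. We use it for stages of order $m^{2/3}$ and use Algorithm~\ref{alg} elsewhere. This gives the upper bound $\kappa$.

\paragraph{Step 4.} Two suitable markets are confused with probability above $\delta$ for order $m^{2/3}\log^{1/3}(1/\delta)$ sales. A supermartingale shows that luck is unlikely to repay the resulting loss, which proves Theorem~\ref{thm:conf}.

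\section{Unknown Market Size}

Suppose now that the seller knows $T$ and $\Theta$, but not $m$.

\begin{theorem}\label{thm:unknown}
There is such an algorithm with $\E[\reg]\le Cm^{4/5}$ for all $m\ge1$ and $\theta\in\Theta$. Conversely, for all large $m$, every such algorithm has expected regret at least $cm^{4/5}$ in some market with parameters in $\Theta$ and size in $[m,2m]$.
\end{theorem}

\head{Proof Intuition}
The rate is $r(u)=\alpha m+(\beta-\alpha)u-\beta u^2/m$. When $m$ is known, the first two coefficients determine the third. When it is not, two markets can share the first two coefficients and have different launch prices. Their first $n$ observations have relative entropy $O(n^5/m^4)$, which stays bounded up to $n\approx m^{4/5}$. Fitting all three coefficients attains the matching rate. The proof is in Appendix~\ref{app:unknown}.

\section{Conclusions}
With known market size, the cost of learning in the Bass model is $m^{2/3}$ times a universally bounded coefficient, which a Gaussian problem determines. With unknown market size the exponent is $4/5$.

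Some questions remain. We have no closed form for $\kappa$, and the rule attaining it comes from a minimax theorem and uses $\Theta$. We do not claim that the additive term $L\Lambda$ is optimal. Finally, \eqref{eq:clock} relies on a known price response, and learning that response would call for further ideas.

\begin{thebibliography}{99}
\bibitem{AYZ} S. Agrawal, S. Yin and A. Zeevi. Dynamic pricing and learning under the Bass model. \emph{ACM Conference on Economics and Computation}, 2021. arXiv:2103.05199.
\bibitem{Baek} J. Baek, V. Farias, A. Georgescu, R. Levi, T. Peng, D. Sinha, J. Wilde and A. Zheng. The limits to learning a diffusion model. arXiv:2006.06373.
\bibitem{BNS} A. Baideriakov, A. Novikov and A. Stepanov. Finite demand waves: learning, supply, advertising and preorders. arXiv:2612.43850.
\bibitem{Bass} F. Bass. A new product growth for model consumer durables. \emph{Management Science} 15, 1969.
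\bibitem{Bremaud} P. Br\'emaud. \emph{Point Processes and Queues}. Springer, 1981.
\bibitem{DJ} R. Dolan and A. Jeuland. Experience curves and dynamic demand models: implications for optimal pricing strategies. \emph{Journal of Marketing} 45, 1981.
\bibitem{GvR} G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science} 40, 1994.
\bibitem{Jasin} S. Jasin. Reoptimization and self-adjusting price control for network revenue management. \emph{Operations Research} 62, 2014.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{RL} B. Robinson and C. Lakhani. Dynamic price models for new-product planning. \emph{Management Science} 21, 1975.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 1958.
\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
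\bibitem{VBG} A. Vera, S. Banerjee and I. Gurvich. Online allocation and pricing: constant regret via Bellman inequalities. \emph{Operations Research} 69, 2021.
\bibitem{WW} Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861.
\bibitem{Zellner} A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. \emph{Journal of the American Statistical Association} 81, 1986.
\bibitem{ZAU} M. Zhang, H.-S. Ahn and J. Uichanco. Data-driven pricing for a new product. \emph{Operations Research} 70, 847--866, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sens} and Lemma~\ref{lem:id}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
The left side of \eqref{eq:y} has positive derivative in $y$ and runs from $-\infty$ to $\infty$. So $y$ is smooth and strictly increasing in $h$ and in $w$.

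(a) Both $y$ and $h/y=1/(1-y)-w$ increase with $h$.

(b) Let $y'=y(h,w')\ge y$. By \eqref{eq:y}, $h/y-h/y'\le w'-w$. Multiplying by $y'/h\le1/h$ gives $y'/y\le1+(w'-w)/h$.

(c) As $x$ increases, $h$ increases and $w$ decreases, so $\pi$ is nondecreasing. At fixed $y$, the $x$-derivative of $h/y+w$ is $(\beta t/e)(1/y-1)\ge0$. Hence $y$ is nondecreasing in $x$, and $\pi-\log h=1-\log y$ is nonincreasing.

(d) Use $P(h,0)=1+\log(1+h)$, part (b), and $w/h\le\beta/\alpha$.
\end{proof}

For later use, $v=h/y=e^{P-1}$ is the unique positive solution of
\begin{equation}\label{eq:v}
(v+w)(v-h)=v,\qquad\text{that is,}\qquad v-hw/v=1+h-w .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Since $X-x=tg(X)/e$,
\[
\detV(x,t)/m=\int_x^X\log g(u)\,du+(X-x)\log\frac t{X-x}.
\]
The partial derivative of the right side in $X$ is $\log\frac{tg(X)}{X-x}-1=0$. Therefore
\[
\partial_t\detV=\mu,\qquad\partial_x\detV=m(1-\pi).
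\]
For $x\le u\le X$ we have
\[
\frac{\alpha}{\alpha+\beta}\le\frac{g(u)}{g(X)}\le\frac1{1-y}=\frac hy+w\le1+\frac{(\alpha+\beta)t}{e}.
\]
Also $X-x\le\min\{1-x,(\alpha+\beta)t/e\}$. So $\detV\to0$ as $t\to0$ or $x\to1$, and $\detV(0,T)\le m\Lambda$.

Follow $\detV(d_t/m,T-t)$ from time $0$ to time $T$, where it is zero. Between sales it decreases at rate $\mu_t$. At sale $n+1$, occurring at time $t$, it changes by
\[
m\int_{n/m}^{(n+1)/m}\big(1-\pi(u,T-t)\big)du=1-\pi_t-\Gamma_n,
\]
where $0\le\Gamma_n\le\log(q(n+1)/q(n))$ by Lemma~\ref{lem:sens}(c). Summing the changes gives \eqref{eq:id} with $\Gamma=\sum_{n<d_T}\Gamma_n$, and the bounds on $\Gamma_n$ telescope.

The rate $\mu=mg(X)/e$ is bounded. By \eqref{eq:comp}, $\E\int_0^T\mu_tdt=\E\sum_{n\le d_T}e^{\Delta_{\tau_n}}<\infty$. This proves the formula for $\E[\preg]$, with values in $[0,\infty]$. That expectation is nonnegative for every algorithm, and it is at most $\log(1+\beta/\alpha)$ for $p_t=\pi_t$. The last claim follows.
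\end{proof}

\section{Upper Bound Proofs}\label{app:upper}

\subsection{Step 1: Proof of Lemma~\ref{lem:est} and Lemma~\ref{lem:stage}}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We have $\hat Q_i=Q_i/G_i$, where $G_i$ is the mean of $k\ge32L$ independent unit exponentials. Bernstein's inequality gives $\|G_i-1\|_j\le C\sqrt{j/k}$ for $2\le j\le k$. For integers $j\le k/2$,
\[
\E G_i^{-j}=\frac{k^j}{(k-1)\cdots(k-j)}\le2^j.
\]
Let $\epsilon=\max_i\max\{G_i,1/G_i\}-1$ and $\zeta=\epsilon(1+\epsilon)$. Since $|1/G_i-1|=|G_i-1|/G_i$, the Cauchy--Schwarz inequality with $j=16L$ gives $\|\epsilon\|_{8L}\le C\sqrt{L/n}$. A second application gives $\|\zeta\|_{4L}\le C\sqrt{L/n}$. Put $Z_n=5\zeta\sqrt{n/L}$.

Now $Q_1\le Q_2\le q(n)$ and $Q_2\le(1+\epsilon)\hat Q_2\le(1+\epsilon)\hat q_n$. Hence
\[
|\hat Q_i-Q_i|\le\epsilon Q_2\le\zeta\min\{q(n),\hat q_n\}.
\]
With $Q_i$ in place of $\hat Q_i$, the formulas \eqref{eq:est} return $\beta$ and $q(n)$. Since $k\ge n/5$ and $n-3k+\frac12\le2k$,
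\[
|\hat\beta_n-\beta|\le\frac{5m}{n}\zeta\hat q_n=\hat q_n\sqrt{b_n}Z_n,\qquad
|\hat q_n-q(n)|\le3\zeta\min\{q(n),\hat q_n\}.
\]
Finally, $3\zeta\le Z_n\sqrt{L/n}$ and $L/n\le\min\{1,b_n\}$.
\end{proof}

\begin{lemma}\label{lem:elem}
Let $b>0$ and $Z\ge0$. If
\[
-2\log(1+b+\sqrt bZ)\le z\le2\log\big(1+\min\{\sqrt bZ,\,Z+Z^2\}\big),
\]
then $\ell(z)\le7\log(1+b)(1+Z)^4$.
\end{lemma}
\begin{proof}
If $b\le1$, then $e^{|z|}\le(1+\sqrt b(1+Z))^2\le1+3\sqrt b(1+Z)^2$. Use $\ell(z)\le(e^{|z|}-1)^2/2$ and $b\le\log(1+b)/\log2$.

Let $b>1$. For $z\ge0$, $\ell(z)\le e^z\le(1+Z)^4$. For $z<0$, $\ell(z)\le|z|\le2\log(1+b)+2Z$. Both bounds suffice because $\log(1+b)>\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Drop the index $n$ and put $D=b+(\hat\beta-\beta)/\hat q$. Pass from $\pi_t$ to $p_t$ by changing the first argument of $P$ and then the second. In the second change, the increment divided by the first argument is $(1-n/m)D$. By Lemma~\ref{lem:sens}(a) and (b),
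\[
-|\log(\hat q/q)|-\log(1+D_+)\le\Delta_t\le|\log(\hat q/q)|+\log(1+D_-).
\]
Lemma~\ref{lem:est} bounds $|\log(\hat q/q)|$ and gives
\[
D_+\le b+\sqrt bZ,\qquad D_-\le(\sqrt bZ-b)_+\le\min\{\sqrt bZ,Z^2/4\}.
\]
So Lemma~\ref{lem:elem} applies to $z=\Delta_t$.
\end{proof}

\subsection{Step 2: Proof of Lemma~\ref{lem:sum}}
By Lemma~\ref{lem:est}, $\|\ell_n\|_L\le C\log(1+M^3/n^3)$. Minkowski's inequality gives
\[
\Big\|\sum_n\ell_n\Big\|_L\le CM\int_0^\infty\log(1+s^{-3})\,ds\le CM.
\]
Since $\log(1+u^3)\le3u$ and $L\ge3$,
\[
\E\max_n\ell_n^L\le\sum_{n>L}(CM/n)^L\le\frac{(CM)^LL^{1-L}}{L-1}\le2(CM/L)^L.\eqno\square
\]

\subsection{Step 3: Proof of Lemma~\ref{lem:conc}}
We may assume $n_0<m$, so $L\le M\le m$. Applying \eqref{eq:comp} within stage $n$,
\begin{equation}\label{eq:EA}
\E[A_n\mid\cF_n]=\E\big[\ell(\Delta_{\tau_{n+1}})\1\{\tau_{n+1}\le T\}\mid\cF_n\big]\le\ell_n .
\end{equation}
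With Lemma~\ref{lem:sum}, this proves the bound in expectation.

Both $e^z$ and $|1+z|=|e^z-\ell(z)|$ are at most $2+2\ell(z)$. The integral of $\lambda_t$ over stage $n$ is at most $E_n$. Hence $|A_n|\le2(1+\ell_n)(1+E_n)$.

Fix $\eta>0$ and let $I_n=\1\{\eta(1+\ell_n)\le1/4\}$, which is $\cF_n$-measurable. We use $e^u\le1+u+u^2e^{|u|}$ and $\E[(1+E_n)^2e^{(1+E_n)/2}]<\infty$. When $I_n=1$ they give
\[
\E[e^{\eta A_n}\mid\cF_n]\le1+\eta\ell_n+C\eta^2(1+\ell_n)^2\le\exp(C\eta\ell_n+C\eta^2).
\]
So $\exp\sum_nI_n(\eta A_n-C\eta\ell_n-C\eta^2)$ has mean at most one. With probability at least $1-e^{-L}$,
\begin{equation}\label{eq:mart}
\sum_nI_nA_n\le C\sum_n\ell_n+C\eta m+L/\eta .
\end{equation}
By Lemma~\ref{lem:sum} and Markov's inequality, there is an absolute $C_1\ge1$ such that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:good}
\sum_n\ell_n\le C_1M,\qquad\max_n\ell_n\le C_1M/L .
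\end{equation}
Take $\eta=L/(8C_1M)$. On \eqref{eq:good} every $I_n$ equals one. Since $Lm\le M^2$, the right side of \eqref{eq:mart} is then at most $CM$. \qed

\subsection{Step 4: Putting it all together for proof of Theorem~\ref{thm:upper}}
In a warm-up stage the integral in \eqref{eq:clock} equals $\frac T{2m}(e^{-p_t/2}-1)$. It diverges as $t-\tau_n\to T/(2m)$. So the stage lasts less than $T/(2m)$, and the warm-up ends before $T/2$. Until then $\mu_t\le2m/T$, so the integral in $A_n$ is at most one.

Since $r(n)\ge\alpha$, the price paid satisfies
\[
-p_{\tau_{n+1}}=2\log\Big(1+\frac{2mE_n}{Tr(n)}\Big)\le4\Lambda+2E_n .
\]
Also $\pi_t\le\Lambda$, so $A_n\le5\Lambda+2E_n$. Because $\E e^{E_n/2}=2$, the sum of the warm-up $E_n$ is at most $2n_0\log2+2L$ with probability at least $1-e^{-L}$. Finally $\Gamma\le2\Lambda$.

Adding Lemma~\ref{lem:conc} proves both bounds for Algorithm~\ref{alg}. The failure probability is at most $4e^{-L}\le\delta$. \qed

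\subsection{Nonnegative prices}\label{app:nonneg}
Assume $\pi(0,T)\ge0$. Put $\varepsilon=C_2M/m$ for a large absolute constant $C_2$. If $\varepsilon>1/5$, then $m\le CL$, and nonnegative prices give $\preg\le m\Lambda\le CL\Lambda$. So let $\varepsilon\le1/5$. For large $C_2$ this forces $m>n_0$.

\paragraph{An auxiliary policy.} Let $p_t$ be the price of Algorithm~\ref{alg}, read as $-\infty$ in the warm-up. Consider the policy
\[
\tilde p_t=\max\{p_t,\min\{0,\pi_t+\varepsilon\}\}.
\]
It agrees with the truncated algorithm as long as $\pi_t\ge-\varepsilon$.

Its error $\tilde\Delta_t$ lies in $[-\Lambda,\varepsilon]$ during the warm-up, where therefore $A_n\le\Lambda+2E_n$. Afterwards the error lies between $p_t-\pi_t$ and $\max\{p_t-\pi_t,\varepsilon\}$, so $\ell(\tilde\Delta_t)\le\ell_n+\varepsilon^2$. Since $m\varepsilon^2\le CM$, Steps 2--4 apply with $\ell_n+\varepsilon^2$ in place of $\ell_n$. The auxiliary policy thus satisfies the claimed bound with probability at least $1-4e^{-L}$.

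As $6e^{-L}\le\delta$, it remains to show that under this policy $\pi_t\ge-\varepsilon$ throughout, with probability at least $1-2e^{-L}$ outside the failure of \eqref{eq:good}. That failure has probability at most $2e^{-L}$, and even counting it separately the total is at most $8e^{-L}\le\delta$.

\paragraph{Where the optimal price is negative.} By \eqref{eq:v}, $P(h,w)<0$ exactly when $(1+ew)(1-eh)>e$. This requires $w>8h$, because $(1+8u)(1-u)\le81/32<e$. Call stage $n$ \emph{early} if $\beta(1-n/m)>8q(n)$. The early stages form an initial segment and have $n<m/9$. In all other stages $\pi_t\ge0$.

If $\pi(0,t)\ge0$ for all $t\le T$, Lemma~\ref{lem:sens}(c) finishes the proof. Otherwise $\beta>8\alpha$, and the concave quadratic $(1+\beta t)(1-\alpha t)$ exceeds $e$ before $T$ but not at $T$. So $T$ lies beyond its vertex, and $\alpha T>(\beta-\alpha)/(2\beta)>7/16$.

In stage $n$ let
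\[
\Psi_t=\log\frac{\alpha T}{q(n)(T-t)}.
\]
The current $h$ is $e^{-\Psi_t}$ times its initial value, and $w$ is at most its initial value. So Lemma~\ref{lem:sens} gives $\pi_t\ge-(\Psi_t)_+$. It suffices to show that $\Psi$ does not reach $\varepsilon$ in an early stage.

\paragraph{A drift bound.} In an early stage with $\Psi_t\le\varepsilon$, we have $h\ge\frac45\cdot\frac7{16e}>\frac19$ and $w>8h$. Hence $y\ge y(\frac19,\frac89)=\frac14$. Moreover $e^{\tilde\Delta_t}\le\frac54+C\ell_n$, where $\ell_n=0$ in the warm-up. Therefore
\[
\frac{d\Psi_t}{dt}=\frac1{T-t}=\frac{e^{\tilde\Delta_t}\lambda_t}{(m-n)y}\le\frac{(6+C\ell_n)\lambda_t}{m}.
\]
The sale ending an early stage lowers $\Psi$ by at least $\log(1+8/m)\ge7/m$. So in an early stage $n$, up to the first time $\Psi$ reaches $\varepsilon$,
\[
m\Psi_t\le7+\sum_{j\le n}(6E_j-7)+C\sum_{j<m}\ell_jE_j .
\]
For a small absolute $c$, $\E e^{c(6E_j-7)}\le1$. By the maximal inequality for nonnegative supermartingales, the first sum stays below $L/c$ for all $n$, except with probability $e^{-L}$.

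When $\eta\ell_j\le1/2$, we have $\E[e^{\eta\ell_jE_j}\mid\cF_j]\le e^{2\eta\ell_j}$. As in Step 3, on \eqref{eq:good} the second sum is at most $2C_1M+L/\eta\le CM$, except with probability $e^{-L}$.

Thus $m\Psi_t\le C_3M$, with $C_3$ independent of $C_2$. Choosing $C_2>C_3$ completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Lower Bound and Minimax Constant Proofs}\label{app:lower}

By Lemma~\ref{lem:id}, we may replace $\E[\reg]$ by $\E[\loss]$, at a cost bounded on $\Theta$. Since $X^*_{\alpha,\beta}$ increases strictly in $\beta$, a two-point prior and Jensen's inequality give $\kappa>0$. Finiteness follows from Proposition~\ref{prop:order}.

\subsection{Step 1: Proof of Lemma~\ref{lem:time}}
With remaining time $t\le T$, we have $y\ge y(\alpha t/e,0)=\alpha t/(e+\alpha t)$. So $\mu\ge\frac{\alpha m}{2(e+\alpha T)}\ge cm$ for $x\le1/2$. By \eqref{eq:comp},
\[
cm\,\E[\tau_n\wedge T]\le\E\int_0^{\tau_n\wedge T}\mu_t\,dt=\E\sum_{j\le n\wedge d_T}e^{\Delta_{\tau_j}}\le2n+2\E[\loss].\eqno\square
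\]

\subsection{Step 2: The lower bound in Theorem~\ref{thm:exact}}

\paragraph{Finite priors suffice.} Let $\varphi_s$ be the $N(0,12/s^3)$ density. By \eqref{eq:bayes},
\begin{equation}\label{eq:Jint}
J_s(\alpha,\nu)=\int_\R\min_p\int\ell(p-p^*_{\alpha,\beta})\,\varphi_s(z-\beta/\alpha)\,\nu(d\beta)\,dz .
\end{equation}
The minimum is attained in the compact range of launch prices. It is therefore continuous in $(\alpha,\nu)$, with the weak topology on $\nu$. By Fatou's lemma, $\int J_sds$ is lower semicontinuous.

Any feasible pair $(\alpha,\nu)$ can be approximated by discretizing $\nu$ and then contracting toward an interior point of $\Theta$. So it suffices to prove the lower bound $\int J_s(\alpha,\nu)ds$ when $\nu$ has finitely many atoms $\beta_k$, of masses $\nu_k>0$, and each $(\alpha,\beta_k)$ is interior to $\Theta$. Write $\rho_k=\beta_k/\alpha$ and $p_k^*=p^*_{\alpha,\beta_k}$.

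\paragraph{Reduction to estimation.} Take any sequence of algorithms and let $R_m=\sup_\Theta\E[\loss]$. Pass to a subsequence attaining $\liminf m^{-2/3}R_m$, which we may assume finite.

Fix $S,K>0$ and $H>S\max_k\rho_k$. Let $\ell^K=\min\{\ell,K\}$, which is bounded and Lipschitz. For $|u|\le H$ put $\theta_{uk}=e^{um^{-1/3}}(\alpha,\beta_k)$. These points lie in $\Theta$ for large $m$.

Let $\hat p_n$ be the price paid at sale $n$, or zero if that sale does not occur. It is the same function of $(U,Y_0,\dots,Y_{n-1})$ in every market. By Lemma~\ref{lem:time}, $\tau_n\to0$ in probability, uniformly over $\Theta$ and $n\le\lceil Sm^{2/3}\rceil$. Continuity of $\pi$ then gives, uniformly in such $n$ and in $u,k$,
\[
\E_{\theta_{uk}}\big[\ell(\Delta_{\tau_n})\1\{\tau_n\le T\}\big]\ge\E_{\theta_{uk}}\ell^K(\hat p_n-p_k^*)-o(1).
\]
Sum over sales and average over markets. With $n(s)=\lceil sm^{2/3}\rceil$,
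\begin{equation}\label{eq:avg}
m^{-2/3}R_m\ge\int_0^S\frac1{2H}\sum_k\nu_k\int_{-H}^H\E_{\theta_{uk}}\ell^K(\hat p_{n(s)}-p_k^*)\,du\,ds-o(1).
\end{equation}
In the $k$th integral substitute $u=u_0-\rho_ks/2$. Keep only the range $|u_0|\le H':=H-S\max_k\rho_k$.

\paragraph{The Gaussian limit.} Fix $s$ and $u_0$, and write $n=n(s)$. Use the market $(e^{u_0m^{-1/3}}\alpha,0)$ as a reference, with expectation $\E_0$. It need not lie in $\Theta$. Relative to it, the log-rate of $Y_j$ in market $\theta_{uk}$ is shifted by
\[
z_{jk}=-\frac{\rho_ks}{2m^{1/3}}+\log\Big(1+\frac{\rho_kj}m\Big)=\rho_k\frac{j-n/2}{m}+O(m^{-2/3}),\qquad j<n .
\]
Under the reference law, the likelihood ratio $l_k$ of $(Y_j)_{j<n}$ satisfies
\[
\log l_k=\sum_{j<n}(e^{z_{jk}}-1)(1-E_j)-\sum_{j<n}\ell(z_{jk}).
\]
We have $\sum_{j<n}(j-n/2)^2/m^2\to I:=s^3/12$ and $\max_j|z_{jk}|=O(m^{-1/3})$. The remainders in the first sum have total variance $O(nm^{-4/3})\to0$. By the Lindeberg central limit theorem, jointly in $k$,
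\[
\log l_k\Rightarrow\rho_k\sqrt I\,\xi-\rho_k^2I/2 .
\]
The limit $l^\infty_k$ is the likelihood ratio of $N(\rho_k,1/I)$ with respect to $N(0,1/I)$.

The function $\Phi_K(l)=\inf_p\sum_k\nu_kl_k\ell^K(p-p_k^*)$ is continuous and nonnegative. Hence
\[
\liminf_m\sum_k\nu_k\E_{\theta_{uk}}\ell^K(\hat p_n-p_k^*)\ge\liminf_m\E_0\Phi_K(l)\ge\E\Phi_K(l^\infty).
\]
Fatou's lemma in \eqref{eq:avg} now yields
\[
\liminf_m m^{-2/3}R_m\ge\frac{H'}H\int_0^S\E\Phi_K(l^\infty)\,ds.
\]
For a positive vector $l$, $\Phi_K(l)$ equals its untruncated version $\Phi_\infty(l)$ once $K\min_k\nu_kl_k\ge\Phi_\infty(l)$. By \eqref{eq:Jint}, $\E\Phi_\infty(l^\infty)=J_s(\alpha,\nu)$. Let $H$, $K$ and $S$ tend to infinity, in that order, and use monotone convergence. \qed

\subsection{Step 3: The upper bound in Theorem~\ref{thm:exact}}

\paragraph{A rule for the Gaussian problem.} Fix $S>1$ and $\epsilon>0$. For bounded continuous $f$ on $[1/S,S]\times\R$ and $\theta=(\alpha,\beta)$, let
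\[
\cR(f,\theta)=\int_{1/S}^S\E\,\ell\big(f(s,\beta/\alpha+\sqrt{12/s^3}\,\xi)-p^*_\theta\big)\,ds .
\]
This is continuous in $\theta$, and convex and norm-continuous in $f$.

Sion's theorem \cite{Sion} allows infimum and supremum to be exchanged for a separately continuous convex--concave function on two convex sets, one of them compact. Fix $\alpha$ in the projection of $\Theta$. The probability measures $\nu$ on $\{\beta:(\alpha,\beta)\in\Theta\}$ form a weakly compact convex set, so
\[
\inf_f\max_\nu\int\cR(f,(\alpha,\beta))\,\nu(d\beta)=\max_\nu\inf_f\int\cR(f,(\alpha,\beta))\,\nu(d\beta)\le\kappa .
\]
The inequality holds because the Bayes rule in \eqref{eq:bayes} is bounded and jointly continuous in $s$ and the observation.

Choose $f_\alpha$ with $\cR(f_\alpha,\cdot)<\kappa+\epsilon$ on this section of $\Theta$. By compactness the inequality persists on all nearby sections. Combine finitely many of these rules with a continuous partition of unity in $\alpha$. By convexity we obtain a bounded continuous $f(\alpha,s,z)$ with
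\[
\cR\big(f(\alpha,\cdot,\cdot),(\alpha,\beta)\big)\le\kappa+\epsilon\qquad\text{for all }(\alpha,\beta)\in\Theta .
\]
Extend $f$ to all $\alpha>0$ by projecting $\alpha$ onto its range in $\Theta$.

\paragraph{The algorithm.} Run Algorithm~\ref{alg} with $\delta=1/2$, except in the \emph{middle} stages, where $nm^{-2/3}\in[1/S,S]$. There, post $f(\tilde\alpha_n,nm^{-2/3},\tilde\rho_n)$, with
\[
\tilde\alpha_n=\frac n{\sum_{j<n}W_j},\qquad
\tilde\rho_n=-\frac{12m\tilde\alpha_n}{n^3}\sum_{j<n}\Big(j-\frac{n-1}2\Big)W_j .
\]
For large $m$ the warm-up is unchanged. The bound of Lemma~\ref{lem:stage} does not depend on earlier prices. So the other stages have total expected loss at most
\[
Cm^{2/3}\int_{(0,\infty)\setminus[1/S,S]}\log(1+3s^{-3})\,ds+o(m^{2/3}).
\]
The middle stages have bounded pricing errors. Hence $\E[\loss]=O(m^{2/3})$ uniformly on $\Theta$. By Lemma~\ref{lem:time}, they end at a time tending to zero in probability.

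Take any sequence $\theta_m\in\Theta$ converging to $\theta=(\alpha,\beta)$, and let $n\sim sm^{2/3}$. Then
\[
\alpha_mW_j=E_j\Big(1-\frac{\beta_m}{\alpha_m}\frac jm+O(n^2/m^2)\Big),\qquad
\sum_{j<n}\Big(j-\frac{n-1}2\Big)^2=\frac{n^3-n}{12}.
\]
So $\tilde\alpha_n\to\alpha$ in probability. The variable $(\alpha_m/\tilde\alpha_n)\tilde\rho_n$ is a weighted sum of the $E_j$, with mean tending to $\beta/\alpha$ and variance tending to $12/s^3$. Its weights tend to zero uniformly. The Lindeberg and Slutsky theorems give $\tilde\rho_n\Rightarrow N(\beta/\alpha,12/s^3)$.

By bounded convergence, the expected loss of the middle stages divided by $m^{2/3}$ tends to $\cR(f(\alpha,\cdot,\cdot),\theta)\le\kappa+\epsilon$. Since $\Theta$ is compact, this bounds the limit superior of the worst case. Let $\epsilon\to0$ and $S\to\infty$. \qed

\subsection{Step 4: Proof of Theorem~\ref{thm:conf}}

\begin{lemma}\label{lem:two}
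For each $\gamma>0$ there is $0<\eta<\min\{T,1/2\}$, depending only on $\gamma,\Theta,T$, with the following property. Run one algorithm in two markets with parameters in $\Theta$, sizes at least $m$, and launch prices at least $4\gamma$ apart. Let $1\le n\le\eta m$, and let $\KL=\sum_{j<n}\ell(\log(r_2(j)/r_1(j)))$, where $r_1,r_2$ are the two rate functions. Then in one of the markets, with probability at least $\frac14e^{-\KL}$, either $\tau_n>\eta$ or at least $n/2$ of the first $n$ sales have $|\Delta|\ge\gamma$.
\end{lemma}
\begin{proof}
Choose $\eta$ so that $|\pi(x,T-t)-p^*_\theta|\le\gamma$ for $x,t\le\eta$ and $\theta\in\Theta$. Let $B_i$ be the event that $\tau_n>\eta$, or that at least $n/2$ of the first $n$ prices paid are at distance at least $2\gamma$ from the launch price of market $i$. In market $i$, this implies the stated event.

The events $B_1,B_2$ cover the sample space and depend only on $(U,Y_0,\dots,Y_{n-1})$. The relative entropy between the two laws of that vector is $\KL$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $\Pr_1(B)+\Pr_2(B^c)\ge\frac12e^{-\KL}$ for every such event $B$. Apply it to $B_1$.
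\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
In this proof $L=\log(1/\delta)$, and $L/m$ is sufficiently small. Fix two points of $\Theta$ with the same $\alpha$ and different $\beta$. Their launch prices differ by some $4\gamma>0$, and $\KL\le C_0n^3/m^2$. Take $n=\lfloor(Lm^2/(2C_0))^{1/3}\rfloor$. In one of the markets, the event of Lemma~\ref{lem:two} has probability at least $\sqrt\delta/4>3\delta$. We work in that market.

Put $\vartheta=\sqrt{L/m}$ and $\psi(z)=\vartheta^{-1}\log(1+\vartheta e^z)-1-z$. This function is convex, with minimum
\[
\frac{1-\vartheta}\vartheta\log\frac1{1-\vartheta}-1\ge-\vartheta.
\]
Also $\psi(0)\le0$, and $\psi(\pm\gamma)\to\ell(\pm\gamma)$ as $\vartheta\to0$. By convexity, $\psi(z)\ge\ell(-\gamma)/2$ for all $|z|\ge\gamma$.

For predictable $\omega_t\in\{\frac12,1\}$, the stochastic exponential
\[
\prod_{j\le d_t}\big(1+\vartheta\omega_{\tau_j}e^{\Delta_{\tau_j}}\big)\exp\Big(-\vartheta\int_0^t\omega_s\mu_s\,ds\Big)
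\]
is a nonnegative local martingale \cite{Bremaud}, so its mean is at most one. Markov's inequality and \eqref{eq:id} give, with probability at least $1-\delta$,
\[
\preg\ge\int_0^T(1-\omega_t)\mu_t\,dt+\sum_{j\le d_T}\big[\psi(\Delta_{\tau_j}+\log\omega_{\tau_j})+\log\omega_{\tau_j}\big]-\frac L\vartheta .
\]
We use this twice. The choice $\omega\equiv1$ handles the case of $n/2$ large errors. The choice $\omega=\frac12$ in stages $0,\dots,n-1$ and $\omega=1$ afterwards handles the case $\tau_n>\eta$, since $\mu_t\ge cm$ in those stages. With probability greater than $\delta$,
\[
\preg\ge\min\{n\ell(-\gamma)/4,\ c\eta m-n\}-2\sqrt{Lm}.
\]
Here $n/m=O((L/m)^{1/3})$ and $\sqrt{Lm}/n=O((L/m)^{1/6})$. So the right side is at least $cn$. Passing to regret costs only a constant, which is absorbed because $m$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order}}
The launch price is $P(a,a\rho)$, where $\rho=\beta/\alpha$. For $\rho<\rho'$, let $y<y'$ be the corresponding adoption levels and let $z=\log(y'/y)$ be the price gap. By \eqref{eq:y},
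\begin{equation}\label{eq:diff}
a(\rho'-\rho)=(y'-y)\Big(\frac1{(1-y)(1-y')}+\frac a{yy'}\Big).
\end{equation}
By \eqref{eq:bayes}, any pricing rule gives an upper bound on $J_s$.

\paragraph{Upper bound for $a\ge1$.} Here $1-y\le1/(1+a)\le1/2$, so \eqref{eq:diff} gives $z\le2(y'-y)\le\frac2a\min\{1,\rho'-\rho\}$. Pricing as if $\rho=(\hat\rho_s)_+$ yields $J_s\le Ca^{-2}\min\{1,s^{-3}\}$. The integral is $O(a^{-2})$.

\paragraph{Upper bound for $a<1$.} The last factor in \eqref{eq:diff} is at least $2\sqrt{a/(yy')}$. Hence $a(\rho'-\rho)\ge2\sqrt a(e^{z/2}-1)$, and $z\le2\log(1+\sqrt a(\rho'-\rho))$.

Put $b=12a/s^3$ and price as if $\rho$ were $\bar\rho=(\hat\rho_s)_++b/\sqrt a$. Then $D=\sqrt a(\bar\rho-\rho)$ satisfies $|D-b|\le\sqrt b|\xi|$. The pricing error lies in $[-2\log(1+D_+),2\log(1+D_-)]$. Lemma~\ref{lem:elem} with $Z=|\xi|$ gives $J_s\le C\log(1+12a/s^3)$. The integral is $O(a^{1/3})$.

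\paragraph{Lower bound.} Put equal mass on two values of $\rho$ at distance at most $d$, with price gap $z\le1$. For $s\le d^{-2/3}$, the minimum of the two Gaussian densities in \eqref{eq:Jint} has integral at least $c$. At any price, the two losses sum to at least $cz^2$. Thus $\bar\kappa(a)\ge cz^2d^{-2/3}$.

In terms of the odds $o=y/(1-y)$, we have $a\rho=1+o-a-a/o$, and $\rho\ge0$ exactly when $o\ge a$. Choose the odds $o=\max\{a,\sqrt a\}$ and $2o$. Then $z=\log\frac{2o+2}{2o+1}\ge\frac1{2o+2}$, and we may take $d=\frac32\max\{1,a^{-1/2}\}$. This gives the claim. \qed

\section{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

In stage $n$ with remaining time $t$, \eqref{eq:hw} gives
\[
A:=w-h=\frac te\,r'(n),\qquad B:=hw=-\frac{t^2}{2e^2}\,r(n)r''(n).
\]
Mark the quantities of a second market with hats. Subtracting the two instances of \eqref{eq:v},
\begin{equation}\label{eq:AB}
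(v-\hat v)\Big(1+\frac B{v\hat v}\Big)=\hat A-A+\frac{B-\hat B}{\hat v}.
\end{equation}
For parameters in $\Theta$, Lemma~\ref{lem:sens}(d) gives $c\le v,\hat v\le C$. Also $0\le B\le C$.

\paragraph{Upper bound.} Post zero in stages $n<5$. For $n\ge5$ let $k=\lfloor n/5\rfloor$ and $I_i=\{(2i-2)k,\dots,(2i-1)k-1\}$ for $i=1,2,3$. With $\gamma_{\rm E}=-\E\log E_0$, define
\[
F(\hat r)=\max_{i\le3}\Big|\frac1k\sum_{j\in I_i}\big(\log\hat r(j)+\log Y_j+\gamma_{\rm E}\big)\Big| .
\]
Choose, measurably, a market minimizing $F$ among those with parameters in $\Theta$ and integer size $\hat m>n$. A minimizer exists because $\Theta$ is compact and $F\to\infty$ as $\hat m\to\infty$. Post that market's deterministic optimal price for $n$ sales and the current remaining time. The pricing error is then always bounded by $C$.

The true market is a candidate. Since $\log E_0$ has finite variance, $\zeta=F(r)$ satisfies $\E\zeta^2\le C/n$. The mean of $\log(\hat r/r)$ on each $I_i$ is at most $2\zeta$ in absolute value. By the intermediate value theorem, some $u_i\in[\min I_i,\max I_i]$ has $|\log(\hat r(u_i)/r(u_i))|\le2\zeta$.

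Suppose $\zeta\le1$. Then the quadratic $\hat r-r$ is bounded by $Cm\zeta$ at three points of $[0,n]$ that are at least $n/5$ apart. Lagrange interpolation gives
\[
|\hat r^{(i)}(n)-r^{(i)}(n)|\le Cm\zeta/n^i,\qquad i=0,1,2 .
\]
In particular $\hat r(n)\le Cm$. Since $|r''|\le C/m$, we get $|A-\hat A|+|B-\hat B|\le C\zeta m^2/n^2$. By \eqref{eq:AB}, $|\Delta_t|\le C\zeta m^2/n^2$. This also holds when $\zeta>1$, because the error is bounded. Therefore
\[
\E[\loss]\le C+C\sum_{n\ge5}\min\{1,m^4/n^5\}\le Cm^{4/5}.
\]

\paragraph{Lower bound.} Fix an interior point $(\alpha,\beta)$ of $\Theta$ and a small $\epsilon>0$. Compare the market $(m,\alpha,\beta)$ with
\[
\hat m=\lceil(1+\epsilon)m\rceil,\qquad\hat\alpha=\alpha m/\hat m,\qquad\hat\beta=\beta-\alpha+\hat\alpha .
\]
For large $m$, $(\hat\alpha,\hat\beta)\in\Theta$ and $\hat m\le2m$.

At launch $A=\hat A$. Since $\hat\alpha\le\alpha/(1+\epsilon)$ and $\hat\beta\le\beta$, we have $B-\hat B=(T/e)^2(\alpha\beta-\hat\alpha\hat\beta)\ge c$. By \eqref{eq:AB}, the launch prices differ by at least a constant $4\gamma>0$.

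The quadratics $r$ and $\hat r$ have the same value and slope at zero. So $|\log(\hat r(j)/r(j))|\le Cj^2/m^2$ for $j\le m/2$. For $n=\lfloor m^{4/5}\rfloor$ this gives $\KL\le Cn^5/m^4\le C$.

Let $R=\E[\loss]$ in the market selected by Lemma~\ref{lem:two}. Lemma~\ref{lem:time} and Markov's inequality give
\[
c\le\Pr(\tau_n>\eta)+\Pr\big(\loss\ge n\ell(-\gamma)/2\big)\le C\frac{n+R}m+C\frac Rn .
\]
Since $n/m\to0$, we obtain $R\ge cn$ for large $m$. Lemma~\ref{lem:id} transfers both bounds to regret. \qed

\end{document}
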